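# An elementary proof of the calmness estimates for fully perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with linear programs that have finitely many constraints and a unique optimal solution. For such programs, Cánovas, Hantoute, Parra and Toledo characterized the calmness of the argmin mapping under perturbations of all coefficients, bounded its modulus when it is calm, and computed the modulus under canonical perturbations. We give a short, self-contained proof of these three results, with the same constants and for an arbitrary norm on the space of variables. The only results quoted are the Farkas–Carathéodory alternative and the separation theorem. In particular, the proof needs no error bound theory, subdifferentials, bounds on multipliers, or stability theorems for linear programs. Under the same uniqueness assumption, the argument also gives a two-sided estimate that requires no constraint qualification and is exact when the optimal solution is the origin.

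**Keywords** Calmness modulus · Linear programming · Argmin mapping · Support function · Fritz John conditions

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05

## 1 Introduction

The aim of this paper is to simplify the proof of the main results of Cánovas, Hantoute, Parra and Toledo [4], which measure how fast the solution of a linear program can move when its data change. The programs under consideration are

$$
\begin{array}{lll}
P(c,a,b): & \text{minimize} & c'x\\
& \text{subject to} & a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},
\end{array}
\tag{1}
$$

where $x,c,a_t\in\mathbb R^n$, $b_t\in\mathbb R$, and the prime means transposition. Put $a=(a_t)_{t\in T}$, $b=(b_t)_{t\in T}$ and $p=(c,a,b)$. We write $\mathcal F(a,b)$ for the feasible set of (1) and $\mathcal S(p)$ for its optimal set. A nominal parameter $\bar p=(\bar c,\bar a,\bar b)$ is fixed, and throughout the paper we assume that

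$$
\mathcal S(\bar p)=\{\bar x\}. \tag{2}
$$

The mapping $\mathcal S$ describes *full perturbations*, while $\mathcal S_{\bar a}(c,b):=\mathcal S(c,\bar a,b)$ describes *canonical perturbations*.

The space of variables carries any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. As in [4], parameters are measured by

$$
\|p\|:=\max\{\|c\|_*,\|a\|_\infty,\|b\|_\infty\},\qquad
\|a\|_\infty:=\max_{t\in T}\|a_t\|_*,\qquad
\|b\|_\infty:=\max_{t\in T}|b_t|.
$$

For the pairs $(c,b)$ and $(a,b)$, the missing term is dropped.

Let $\mathcal M$ be a set-valued mapping between normed spaces with $\mathcal M(\bar y)=\{\bar x\}$, which is the only case we need. It is *calm* at $(\bar y,\bar x)$ if there is $\kappa\ge0$ such that

$$
\|x-\bar x\|\le\kappa\|y-\bar y\|
\quad\text{for all }(y,x)\text{ near }(\bar y,\bar x)\text{ with }x\in\mathcal M(y). \tag{3}
$$

The *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$ is the infimum of these $\kappa$, and is $+\infty$ if there are none. See [9] for background.

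The central results of [4], both under (2), are a characterization of the calmness of $\mathcal S$ and an upper bound on its modulus in the calm case [4, Theorems 4.1 and 4.2]. Together they form our Theorem 4.1. The formula for the modulus of $\mathcal S_{\bar a}$ [4, Theorem 3.1] is our Theorem 3.1.

The proofs in [4] draw on several earlier papers. The characterization uses two stability theorems of Robinson [12]. The upper bound is reduced, by extracting convergent multipliers, to the moduli of auxiliary constraint systems. These moduli are evaluated through [8, Theorem 5] and [3, Proposition 4.1]. The latter depends in turn on a subdifferential formula for error bounds [10, Theorem 1] and on a theorem about outer limits of subdifferentials [3, Theorem 3.1]. The canonical formula also uses [7, Corollary 8].

Among later contributions, [5] removes the uniqueness assumption for canonical perturbations (see also [1, Theorem 2]), and [2] studies the feasible set under full perturbations. Paper [6] starts from the upper bound of [4] and determines when it is attained. We know of no proof of that bound shorter than the original one.

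Our proof rests on three observations.

- Each denominator in the formulas of [4] is the minimum of a support function on the unit sphere. In this form, the estimate follows by subtracting the nominal constraints from the perturbed ones.
- A set of constraints that does not certify the optimality of $\bar x$ admits a descent direction. Under the Slater condition, one such direction works for all nearby data, so perturbed multipliers never appear.
- If the Slater condition fails, subtracting a small multiple of $\bar c$ from every $\bar a_t$ and adjusting $\bar b$ makes any prescribed feasible point optimal.

The antecedents of these steps are credited in Remarks 2.1, 3.1 and 4.1.

The paper is organized as follows. Section 2 introduces the support functions and proves the basic inequality. Section 3 locates the active sets of perturbed solutions and settles the canonical case. Section 4 proves the main theorem. Section 5, which is not needed for that proof, applies the same tools to obtain a two-sided estimate.

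## 2 Preliminaries

We use conv, cone, int and bd for convex hull, convex conical hull, interior and boundary, with $\operatorname{cone}\emptyset=\{0_n\}$. The following classical facts are the only results we quote; see [14, Theorem 7.1] and [13, Corollary 13.1.1].

**Proposition 2.1**

*(i) (Farkas–Carathéodory) Let $J\subset T$. Either $-\bar c\in\operatorname{cone}\{\bar a_t,\ t\in D\}$ for some $D\subset J$ with $|D|\le n$, or there is $v\in\mathbb R^n$ with $\bar c'v<0$ and $\bar a_t'v\le0$ for all $t\in J$.*

*(ii) (Separation) For nonempty compact convex sets $B,C\subset\mathbb R^n$, one has $B\subset C$ if and only if $\max_{u\in B}u'h\le\max_{u\in C}u'h$ for all $h\in\mathbb R^n$.*

A *Slater point* of $(a,b)$ is a point $z$ with $a_t'z<b_t$ for all $t\in T$. The *Slater constraint qualification* (SCQ) holds at $(a,b)$ when such a point exists. Active sets are denoted by

$$
T_{a,b}(x):=\{t\in T\mid a_t'x=b_t\},\qquad I:=T_{\bar a,\bar b}(\bar x).
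$$

By (2), $I\neq\emptyset$, since a linear function has no strict minimizer on an open set. The family of *Karush–Kuhn–Tucker (KKT) index sets* is

$$
\mathcal K:=\big\{D\subset I \;\big|\; |D|\le n,\ -\bar c\in\operatorname{cone}\{\bar a_t,\ t\in D\}\big\}.
$$

To each $D\subset I$, possibly empty, we attach a polytope, its support function, and a number:

$$
C_D:=\operatorname{conv}\{\bar a_t,\ t\in I;\ -\bar a_t,\ t\in D\},
$$

$$
\sigma_D(h):=\max\{\bar a_t'h,\ t\in I;\ -\bar a_t'h,\ t\in D\},
\qquad
\rho_D:=\min_{\|h\|=1}\sigma_D(h).
$$

The numbers $\rho_D$ encode both the hypotheses and the constants of [4].

**Proposition 2.2** *Assume (2).*

*(i) The number $\rho_D$ is negative, zero or positive according as $0_n\notin C_D$, $0_n\in\operatorname{bd}C_D$ or $0_n\in\operatorname{int}C_D$. In the last case, $\rho_D=d_*(0_n,\operatorname{bd}C_D)$.*

*(ii) The SCQ holds at $(\bar a,\bar b)$ if and only if $\rho_\emptyset<0$. Moreover, $\mathcal F(\bar a,\bar b)=\{\bar x\}$ if and only if $\rho_\emptyset>0$.*

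*(iii) If $D\in\mathcal K$, then $\rho_D>0$.*

*Proof* (i) For $r\ge0$, the ball $\{u\mid\|u\|_*\le r\}$ has support function $r\|\cdot\|$. By Proposition 2.1(ii), it lies in $C_D$ exactly when $r\le\rho_D$. All the assertions follow.

(ii) Let $\|h\|=1$. The point $\bar x+sh$ is feasible for some $s>0$ exactly when $\sigma_\emptyset(h)\le0$. It is a Slater point for some $s>0$ exactly when $\sigma_\emptyset(h)<0$.

(iii) Suppose that $\|h\|=1$ and $\sigma_D(h)\le0$. Then $\bar x+sh$ is feasible for some $s>0$. Also $\bar a_t'h=0$ for $t\in D$, so $\bar c'h=0$. Thus $\bar x+sh$ is a second optimal solution, contrary to (2). □

All our upper estimates come from the next inequality. The lower estimates come from its sharpness.

**Proposition 2.3** *Let $D\subset I$.*

*(i) If $x\in\mathcal F(a,b)$ and $D\subset T_{a,b}(x)$, then*

$$
\rho_D\|x-\bar x\|\le\|b-\bar b\|_\infty+\|x\|\,\|a-\bar a\|_\infty. \tag{4}
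$$

*(ii) If $\rho_D\ge0$, then for every small $s>0$ there are $b$ and $x\in\mathcal F(\bar a,b)$ with*

$$
D\subset T_{\bar a,b}(x),\qquad \|x-\bar x\|=s,\qquad \|b-\bar b\|_\infty\le s\rho_D. \tag{5}
$$

*Proof* (i) For $t\in I$ we have

$$
\bar a_t'(x-\bar x)=(a_t'x-b_t)+(b_t-\bar b_t)-(a_t-\bar a_t)'x.
$$

The first term on the right is nonpositive, and it vanishes for $t\in D$. Hence $\sigma_D(x-\bar x)$ is at most the right-hand side of (4). By homogeneity, it is at least the left-hand side.

(ii) Choose $h$ with $\|h\|=1$ and $\sigma_D(h)=\rho_D$. Put

$$
x:=\bar x+sh,\qquad
b_t:=\begin{cases}\bar b_t+s\,\bar a_t'h,& t\in D,\\ \bar b_t+s\rho_D,& t\in T\setminus D.\end{cases}
$$

Then (5) holds, because $|\bar a_t'h|\le\rho_D$ for $t\in D$. The constraints in $I\setminus D$ hold at $x$ because $\bar a_t'h\le\rho_D$. Those outside $I$ hold when $s$ is small. □

**Remark 2.1** The function $\sigma_D$ is the directional derivative at $\bar x$ of the supremum function $f_D$ of [7]. The right-hand side $b$ above is the finite version of the one built in the proof of [7, Theorem 6]. The dependence of (4) on $\|x\|$ is the one found in [8, Lemma 1]. Minima of directional derivatives over the unit sphere are also a known tool for error bounds; see, e.g., [15].

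## 3 Active sets and calmness modulus under canonical perturbations

To apply (4) to a perturbed optimal solution, we need a KKT index set among its active constraints. One lemma provides it in both parametric settings.

**Lemma 3.1** *Assume (2). There is a neighborhood $W$ of $(\bar p,\bar x)$ with the following property. Let $(p,x)\in W$, with $p=(c,a,b)$ and $x\in\mathcal S(p)$. If $a=\bar a$, or if the SCQ holds at $(\bar a,\bar b)$, then $T_{a,b}(x)$ contains a member of $\mathcal K$.*

*Proof* Near $(\bar p,\bar x)$ we have $T_{a,b}(x)\subset I$. Since $I$ has finitely many subsets, it suffices to fix $J\subset I$ containing no member of $\mathcal K$ and to exclude $T_{a,b}(x)=J$ in some neighborhood. By Proposition 2.1(i), there is $v$ with

$$
\bar c'v<0,\qquad \bar a_t'v\le0\quad(t\in J). \tag{6}
$$

If $(\bar a,\bar b)$ has a Slater point $z$, add to $v$ a small positive multiple of $z-\bar x$. This makes all the inequalities in (6) strict.

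In either case of the statement, it follows that $c'v<0$ and $a_t'v\le0$ for $t\in J$, provided that $p$ is close to $\bar p$. If $T_{a,b}(x)=J$, then $x+sv\in\mathcal F(a,b)$ for small $s>0$, and $c'(x+sv)<c'x$. This contradicts $x\in\mathcal S(p)$. □

Taking $(p,x)=(\bar p,\bar x)$ shows that $\mathcal K\ne\emptyset$. Proposition 2.2 then gives

$$
\rho_{\mathcal K}:=\min_{D\in\mathcal K}\rho_D=\min_{D\in\mathcal K}d_*(0_n,\operatorname{bd}C_D)>0. \tag{7}
$$

**Remark 3.1** Lemma 3.1 takes the place of [4, Lemma 4.1], which is proved by bounding a sequence of multipliers and passing to subsequences. Making a descent direction strict is the classical device behind the passage from Fritz John to KKT conditions; cf. [11].

**Theorem 3.1** (see [4, Theorem 3.1]) *Assume $\mathcal S(\bar p)=\{\bar x\}$. Then*

$$
\operatorname{clm}\mathcal S_{\bar a}((\bar c,\bar b),\bar x)=\max_{D\in\mathcal K}\frac1{d_*(0_n,\operatorname{bd}C_D)}.
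$$

*Proof* By (7), the right-hand side is $1/\rho_{\mathcal K}$. Lemma 3.1 and (4), with $a=\bar a$, give the inequality "$\le$".

Conversely, let $D\in\mathcal K$, say $-\bar c=\sum_{t\in D}\lambda_t\bar a_t$ with $\lambda_t\ge0$. Take $b$ and $x$ from Proposition 2.3(ii). Every $z\in\mathcal F(\bar a,b)$ satisfies

$$
\bar c'(z-x)=\sum_{t\in D}\lambda_t(b_t-\bar a_t'z)\ge0,
$$

so $x\in\mathcal S_{\bar a}(\bar c,b)$. By (5), any constant $\kappa$ in (3) satisfies $s\le\kappa s\rho_D$ for small $s>0$. Hence $\kappa\ge1/\rho_D$. □

## 4 Calmness and its modulus under full perturbations

One more observation is needed for the case in which the SCQ fails.

**Lemma 4.1** *Let $x\in\mathcal F(\bar a,b)$, and suppose that no Slater point $z$ of $(\bar a,b)$ satisfies $\bar c'z<\bar c'x$. Then $x\in\mathcal S(p^\eta)$ for every $\eta>0$, where*

$$
p^\eta:=\big(\bar c,\ (\bar a_t-\eta\bar c)_{t\in T},\ (b_t-\eta\,\bar c'x)_{t\in T}\big).
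$$

*Proof* In the variable $z$, the constraints of $P(p^\eta)$ read

$$
\bar a_t'z-b_t\le\eta\,\bar c'(z-x),\qquad t\in T.
$$

They hold at $z=x$. Any solution with $\bar c'z<\bar c'x$ would be a Slater point of $(\bar a,b)$. □

**Remark 4.1** The fact that feasible points can be made optimal when the SCQ fails is due to Robinson [12, Theorem 2]. His construction changes a single constraint (see [4, Remark 4.1]). Changing all the constraints in the same way makes the verification immediate.

We can now prove the main theorem.

**Theorem 4.1** (see [4, Theorems 4.1 and 4.2]) *Assume $\mathcal S(\bar p)=\{\bar x\}$.*

*(i) If the SCQ holds at $(\bar a,\bar b)$, then*

$$
\operatorname{clm}\mathcal S(\bar p,\bar x)\le
\max_{D\in\mathcal K}\frac{\|\bar x\|+1}{d_*\big(0_n,\operatorname{bd}\operatorname{conv}\{\bar a_t,\ t\in I;\ -\bar a_t,\ t\in D\}\big)}<+\infty.
$$

*(ii) If $\mathcal F(\bar a,\bar b)=\{\bar x\}$, then*

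$$
\operatorname{clm}\mathcal S(\bar p,\bar x)\le\operatorname{clm}\mathcal F((\bar a,\bar b),\bar x)
=\frac{\|\bar x\|+1}{d_*\big(0_n,\operatorname{bd}\operatorname{conv}\{\bar a_t,\ t\in I\}\big)}<+\infty.
$$

*(iii) The mapping $\mathcal S$ is calm at $(\bar p,\bar x)$ if and only if the hypothesis of (i) or that of (ii) holds. This happens if and only if $0_n\notin\operatorname{bd}\operatorname{conv}\{\bar a_t,\ t\in I\}$.*

*Proof* (i) By Lemma 3.1 and (4),

$$
\rho_{\mathcal K}\|x-\bar x\|\le(\|x\|+1)\,\|p-\bar p\|
$$

whenever $x\in\mathcal S(p)$ and $(p,x)$ is near $(\bar p,\bar x)$. Since $\|x\|\to\|\bar x\|$ as $x\to\bar x$, the assertion follows from (7).

(ii) The first inequality holds because $\mathcal S(p)\subset\mathcal F(a,b)$ and both nominal sets equal $\{\bar x\}$. By Proposition 2.2, the denominator is $\rho_\emptyset>0$. Inequality (4) with $D=\emptyset$ gives

$$
\operatorname{clm}\mathcal F((\bar a,\bar b),\bar x)\le(\|\bar x\|+1)/\rho_\emptyset.
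$$

For the reverse inequality, take $x$ from Proposition 2.3(ii) with $D=\emptyset$. Thus $\|x-\bar x\|=s$ and $\bar a_t'x\le\bar b_t+s\rho_\emptyset$ for all $t\in T$. Choose $w$ with $\|w\|_*=1$ and $w'x=\|x\|$, and put $\varepsilon:=s\rho_\emptyset/(\|x\|+1)$. Then

$$
(\bar a_t-\varepsilon w)'x\le\bar b_t+s\rho_\emptyset-\varepsilon\|x\|=\bar b_t+\varepsilon,\qquad t\in T.
$$

So $x$ is feasible for a perturbation of size $\varepsilon$. As $s\downarrow0$, the ratio $\|x-\bar x\|/\varepsilon$ tends to $(\|\bar x\|+1)/\rho_\emptyset$.

(iii) By (i) and (ii), either hypothesis implies calmness. Suppose that both fail. Being convex, $\mathcal F(\bar a,\bar b)$ contains points $x\ne\bar x$ arbitrarily close to $\bar x$. There are no Slater points, so Lemma 4.1 with $b=\bar b$ applies to each such $x$. It gives $x\in\mathcal S(p^\eta)$, where $p^\eta\to\bar p$ as $\eta\downarrow0$ while $x$ stays fixed. Hence (3) fails for every $\kappa$.

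Finally, by Proposition 2.2, both hypotheses fail exactly when $\rho_\emptyset=0$, that is, when $0_n\in\operatorname{bd}C_\emptyset$. □

**Remark 4.2** The proof obtains calmness and the bound on the modulus from the same inequality. No separate sufficiency theorem, such as [12, Theorem 1], is therefore required.

## 5 Application: a two-sided estimate without constraint qualifications

The three parts of Theorem 4.1 have a common description. Call $D\subset I$ a *Fritz John index set* if the system

$$
\bar c'v<0,\qquad\bar a_t'v<0\quad(t\in D) \tag{8}
$$

has no solution. By separation, this means that $0_n\in\operatorname{conv}\{\bar c;\ \bar a_t,\ t\in D\}$. Let $\mathcal J$ be the family of these sets, which contains $\mathcal K$, and put

$$
\rho_{\mathcal J}:=\min_{D\in\mathcal J}\rho_D.
$$

We have $\rho_{\mathcal J}\ge0$ by Proposition 2.2. Indeed, $0_n\in C_D$ whenever $D\neq\emptyset$, and $\emptyset\in\mathcal J$ forces $\bar c=0_n$, hence $\emptyset\in\mathcal K$.

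**Theorem 5.1** *Assume $\mathcal S(\bar p)=\{\bar x\}$. Then*

$$
\frac1{\rho_{\mathcal J}}\le\operatorname{clm}\mathcal S(\bar p,\bar x)\le\frac{\|\bar x\|+1}{\rho_{\mathcal J}},
$$

*where both bounds mean $+\infty$ if $\rho_{\mathcal J}=0$. In particular, the modulus equals $1/\rho_{\mathcal J}$ when $\bar x=0_n$.*

*Proof* A solution of (8) remains a solution for nearby data. As in Lemma 3.1, it follows that $T_{a,b}(x)\in\mathcal J$ whenever $x\in\mathcal S(p)$ and $(p,x)$ is near $(\bar p,\bar x)$. The upper bound now comes from (4).

For the lower bound, choose $D\in\mathcal J$ with $\rho_D=\rho_{\mathcal J}$, and take $b$ and $x$ from Proposition 2.3(ii). If a Slater point $z$ of $(\bar a,b)$ satisfied $\bar c'z<\bar c'x$, then $v=z-x$ would solve (8). So Lemma 4.1 gives $x\in\mathcal S(p^\eta)$ for all $\eta>0$. If (3) holds for $\mathcal S$ with constant $\kappa$, then for small $s>0$,

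$$
s\le\kappa\lim_{\eta\downarrow0}\|p^\eta-\bar p\|=\kappa\|b-\bar b\|_\infty\le\kappa s\rho_{\mathcal J}.
$$

Thus $\kappa\rho_{\mathcal J}\ge1$. □

**Remark 5.1** The number $\rho_D$ is nondecreasing in $D$. Under the SCQ, the proof of Lemma 3.1 shows that each member of $\mathcal J$ contains a member of $\mathcal K$. Then $\rho_{\mathcal J}=\rho_{\mathcal K}$, and Theorem 5.1 reduces to [4, Remark 4.2]. When $\mathcal F(\bar a,\bar b)=\{\bar x\}$, we have $\rho_{\mathcal J}\ge\rho_\emptyset$, so the upper bound is at least as good as that of Theorem 4.1(ii). To our knowledge, the estimate is new in this second case.

We close with two programs that are treated by separate arguments in [4]. Both are posed in the Euclidean plane and have feasible set $\{0_2\}$.

**Example 5.1** (see [4, Example 4.3]) Minimize $x_1+x_2$ subject to $-x_1\le0$, $-x_2\le0$ and $x_1+x_2\le0$, numbered in this order. Here $\rho_\emptyset=1/\sqrt5$, so Theorem 4.1(ii) gives the upper bound $\sqrt5$. The only minimal Fritz John index set is $\{1,2\}$. The polygon $C_{\{1,2\}}$ has vertices $(\pm1,0)'$, $(0,\pm1)'$ and $(1,1)'$. Hence $\rho_{\mathcal J}=1/\sqrt2$ and $\operatorname{clm}\mathcal S(\bar p,0_2)=\sqrt2$.

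**Example 5.2** (see [4, Example 4.4]) Minimize $x_1$ subject to $-x_1\le0$, $-x_2\le0$, $x_2\le0$ and $\tfrac12x_1\le0$, numbered in this order. The minimal Fritz John index sets are $\{1\}$ and $\{2,3\}$, with $\rho_{\{1\}}=1/\sqrt2$ and $\rho_{\{2,3\}}=1/\sqrt5$. The only minimal KKT index set is $\{1\}$. The modulus is therefore $\sqrt2$ under canonical perturbations and $\sqrt5$ under full perturbations.

## References

1. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034
2. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Lipschitz upper semicontinuity of linear inequality systems under full perturbations. arXiv:2505.02575
3. Cánovas, M.J., Hantoute, A., Parra, J., Toledo, F.J.: Boundary of subdifferentials and calmness moduli in linear semi-infinite optimization. Optim. Lett. **9**, 513–521 (2015)
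4. Cánovas, M.J., Hantoute, A., Parra, J., Toledo, F.J.: Calmness modulus of fully perturbed linear programs. Math. Program. Ser. A **158**, 267–290 (2016)
5. Cánovas, M.J., Henrion, R., López, M.A., Parra, J.: Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J. Optim. Theory Appl. **169**, 925–952 (2016)
6. Cánovas, M.J., Henrion, R., Parra, J., Toledo, F.J.: Critical objective size and calmness modulus in linear programming. WIAS Preprint 2176, Berlin (2015)
7. Cánovas, M.J., Kruger, A.Y., López, M.A., Parra, J., Théra, M.A.: Calmness modulus of linear semi-infinite programs. SIAM J. Optim. **24**, 29–48 (2014)
8. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Calmness of the feasible set mapping for linear inequality systems. Set-Valued Var. Anal. **22**, 375–389 (2014)
9. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings: A View from Variational Analysis. Springer, New York (2009)
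10. Kruger, A., Van Ngai, H., Théra, M.: Stability of error bounds for convex constraint systems in Banach spaces. SIAM J. Optim. **20**, 3280–3296 (2010)
11. Mangasarian, O.L., Fromovitz, S.: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. J. Math. Anal. Appl. **17**, 37–47 (1967)
12. Robinson, S.M.: A characterization of stability in linear programming. Oper. Res. **25**, 435–447 (1977)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
15. Wei, Z., Théra, M., Yao, J.-C.: Characterizations of stability of error bounds for convex inequality constraint systems. arXiv:2110.11818
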